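# Subgradient-Push Has a Polylogarithmic Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subgradient-push minimizes the correct objective because the push-sum weights, once normalized, form the absolute probability sequence of its mixing matrices. This paper asks how much that sequence can change when the mixing coefficients carry small relative errors. For time-varying directed networks of $n$ agents whose weights stay above $\eta$, the worst-case amplification factor is shown to be asymptotic to $2\ln^{n-1}(1/\eta)/(n-1)!$ as $\eta\to0$. The upper bound holds however slowly the network mixes. The same factor governs the worst-case bias of subgradient-push. The main tool is a bound on the total motion of push-sum which needs no connectivity assumption.

## I. Introduction

Push-sum [1] lets agents compute averages over one-way communication links, and subgradient-push [2] extends it to convex optimization over time-varying directed graphs. Lin and Liu [3], [4] rewrote these algorithms as consensus processes with row stochastic matrices $S(t)$. They showed that the absolute probability sequence of $\{S(t)\}$ is $y(t)/n$, where $y(t)$ is the vector of push-sum weights. Agent $i$ thus has influence $y_i(t)/n$, while its subgradient is scaled by $1/y_i(t)$. The two factors cancel, so all cost functions count equally.

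This cancellation involves quantities which can be exponentially small, and the entries of $S(t)$ are quotients which an implementation has to round. The absolute probability sequence at any one time depends on all later matrices, so it is exposed to infinitely many rounding errors. It is natural to ask how accurate the entries must be for the cancellation to survive.

For a single irreducible stochastic matrix, O'Cinneide [5] proved that small relative errors of size $\varepsilon$ in the entries cause relative errors of size $O(n\varepsilon)$ in the stationary vector, whatever the mixing time; see also [6]. These results do not cover time-varying matrices. There, the geometric estimate in [3, Proposition 1] gives an amplification factor $O(n/(1-\mu))$, where $\mu$ is the mixing rate. The available bound on $1/(1-\mu)$ is of order $Ln^{nL}$, with $L$ the connectivity period.

The closest time-varying results come from complexity theory. Brody and Verbin [7], Steinberger [8] and later authors [9], [10] showed that a bias $\varepsilon$ in the input coins changes the acceptance probability of a read-once branching program with $n$ states and $T$ steps by at most $\varepsilon\,O(\log T)^{n-2}$. For regular programs, whose transition matrices are doubly stochastic, the dependence on $T$ disappears [11]. The principle that each state costs one logarithm comes from that literature. Its general bounds, however, concern absolute errors, grow with the horizon, and leave the leading constant undetermined.

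This paper determines the relative amplification factor over an infinite horizon, including its leading constant. To our knowledge, this is the first sharp perturbation bound for absolute probability sequences. For the usual equal-split weights, the worst-case factor turns out to grow polynomially in $L$.

## II. Subgradient-Push with Inexact Coefficients

There are $n\ge2$ agents, indexed by $\mathcal V=\{1,\dots,n\}$. They communicate over directed graphs $\mathbb G(t)$ with self-arcs at all vertices, where an arc $(j,i)$ lets $j$ send to $i$. They seek a minimizer $z^*$, assumed to exist, of $f=\frac1n\sum_i f_i$, where $f_i:\mathbb R^d\to\mathbb R$ is convex and known only to agent $i$. By a *network* we mean a matrix sequence $W(t)=[w_{ij}(t)]$ with the following properties.

**Assumption 1.** Each $W(t)$ is column stochastic. For some $\beta>0$, $w_{ij}(t)\ge\beta$ if $(j,i)$ is an arc of $\mathbb G(t)$, and $w_{ij}(t)=0$ otherwise. For some $L$, the union of any $L$ consecutive graphs is strongly connected.

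The weights are *equal-split* if the nonzero entries of each column are equal. Let $y(0)=\mathbf 1$, $y(t+1)=W(t)y(t)$, and
$$
\pi(t)=\frac{y(t)}n,\qquad s_{ij}(t)=\frac{w_{ij}(t)y_j(t)}{y_i(t+1)}.
$$
Then $\{\pi(t)\}$ is an *absolute probability sequence* for $\{S(t)\}$, meaning that it consists of stochastic vectors with $\pi^\top(t)=\pi^\top(t+1)S(t)$ [3, Proposition 2].

Suppose that each agent obtains its coefficients up to a relative error $\varepsilon<1$ and normalizes them:
$$
\tilde s_{ij}(t)=\frac{(1+\varepsilon_{ij}(t))\,s_{ij}(t)}{\sum_k(1+\varepsilon_{ik}(t))\,s_{ik}(t)},\qquad |\varepsilon_{ij}(t)|\le\varepsilon. \tag{1}
$$
The errors are otherwise arbitrary. The algorithm becomes
$$
z_i(t+1)=\sum_j\tilde s_{ij}(t)\Big[z_j(t)-\alpha\frac{g_j(t)}{y_j(t)}\Big], \tag{2}
$$
where $g_j(t)$ is a subgradient of $f_j$ at $z_j(t)$. For $\varepsilon=0$, this is subgradient-push as written in [3].

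The scalar recursion for $y$ is taken to be exact. Rounding in which a sender subtracts exactly what it sends only changes $W(t)$. Loss of weight is a different problem, studied in [12].

The sequence $\{\tilde S(t)\}$ has a unique absolute probability sequence $\{\tilde\pi(t)\}$; see Lemma 1. Put $q_i(t)=\tilde\pi_i(t)/\pi_i(t)$. As (12) will show, this is the weight which (2) gives to $f_i$ at time $t$.

**Definition 1.** Let $R(\varepsilon)$ be the supremum of $|q_i(t)-1|$ over all $i$, all $t$, and all errors allowed in (1). The *condition number* of the network is $\kappa=\limsup_{\varepsilon\downarrow0}R(\varepsilon)/\varepsilon$.

**Theorem 1.** *Fix $n\ge2$. The supremum of $\kappa$ over all networks with $\inf_{i,t}y_i(t)\ge\eta$ equals*
$$
\big(1+o(1)\big)\frac{2}{(n-1)!}\ln^{n-1}\frac1\eta\qquad\text{as }\eta\to0.
$$

Theorem 1 follows from explicit bounds. Define
$$
\underline K=\frac{2}{(n-1)!}\Big(\ln\frac1{2\eta}\Big)^{n-1},\qquad
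\overline K=\frac{2}{(n-1)!}\Big(\ln\frac1\eta+2n\Big)^{n-1}.
$$

**Theorem 2.**

1) *Every network with $\inf_{i,t}y_i(t)\ge\eta$ has $\kappa\le\overline K$. If $\varepsilon(1+\kappa)<1$, then*
$$
R(\varepsilon)\le\frac{\varepsilon\kappa}{1-\varepsilon(1+\kappa)}. \tag{3}
$$

2) *For every $\eta\in(0,1/2)$, some network with $\inf_{i,t}y_i(t)\ge\eta$ has $\kappa\ge\underline K$.*

Given $\eta$, the upper bound involves none of $\beta$, $L$ and $\mu$. The networks in part 2) use specially chosen weights, but the same phenomenon occurs with the usual ones.

**Theorem 3.** *With equal-split weights, $\kappa\le2e^n(L\ln n+2)^{n-1}$. For each $n\ge3$ there is $c_n>0$ such that, for all large $L$, some equal-split network has $\kappa\ge c_nL^{n-2}$.*

The last theorem translates these bounds into optimization error. Suppose that each $f_i$ is $G$-Lipschitz and bounded below. Run (2) for $T$ steps with $\alpha=1/\sqrt T$, and set
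$$
\hat z_k=\frac1T\sum_{t<T}z_k(t),\qquad \Delta=f(z^*)-\frac1n\sum_i\inf f_i .
$$

**Theorem 4.**

1) *If $\inf_{i,t}y_i(t)\ge\eta$ and $\varepsilon\overline K\le1/6$, then for every $k\in\mathcal V$,*
$$
f(\hat z_k)-f(z^*)\le4\varepsilon\overline K\Delta+O(1/\sqrt T).
$$

2) *For every $\eta\in(0,1/2)$, there is a network with $\inf_{i,t}y_i(t)\ge\eta$ such that, for every small $\varepsilon>0$, some errors, initial states and costs with $\Delta>0$ give, for every $k\in\mathcal V$,*
$$
\lim_{T\to\infty}f(\hat z_k)-f(z^*)\ge\tfrac14\varepsilon\underline K\Delta .
$$

As in [3], the constant in the $O(1/\sqrt T)$ term depends on the network. For equal-split weights, coefficients with $O(n\log(L\ln n+2)+\log T)$ significant bits therefore preserve the $O(1/\sqrt T)$ rate. The estimate based on the mixing rate asks for order $nL\log n+\log T$ bits.

## III. Analysis

We first bound the total motion of push-sum. We then identify the condition number with that motion and apply the result to (2). Write $\Phi_S(t,\tau)=S(t-1)\cdots S(\tau)$, and likewise for $W$ and $\tilde S$. The following facts are known.

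**Lemma 1.** *Let Assumption 1 hold.*

1) *([2, Corollary 2], [3, Lemmas 2, 4–6]) We have $\inf_{i,t}y_i(t)>0$, and this infimum is at least $n^{-nL}$ for equal-split weights. Each $S(t)$ is stochastic with graph $\mathbb G(t)$, the nonzero entries are uniformly bounded away from zero, and $\Phi_S(t,\tau)\to\mathbf 1\pi^\top(\tau)$ as $t\to\infty$.*

2) *([13], [14]) Any stochastic matrices $\tilde S(t)$ with graphs $\mathbb G(t)$ and nonzero entries uniformly bounded away from zero have a unique absolute probability sequence $\{\tilde\pi(t)\}$. Moreover, $|[\Phi_{\tilde S}(t,\tau)]_{ij}-\tilde\pi_j(\tau)|\le c\tilde\mu^{t-\tau}$ for some $c>0$ and $\tilde\mu<1$.*

### A. Push-Sum

For a trajectory $v(t+1)=S(t)v(t)$ in $\mathbb R^n$, define the *motion* at agent $i$ by
$$
M_i(t)=\pi_i(t+1)\sum_js_{ij}(t)\,|v_j(t)-v_i(t+1)|.
$$
If the distances were squared, the total motion would telescope by the quadratic comparison function of [14], [15]. First powers require a different function.

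Let $\gamma=1-\ln2$. For $j\ge0$, let $\omega_j(\lambda)=e^\lambda$ if $\lambda\le0$, and $\omega_j(\lambda)=\sum_{i=0}^j\lambda^i/i!$ if $\lambda\ge0$.

**Proposition 1.** *Let $\{S(t)\}$ be any sequence of $n\times n$ stochastic matrices having an absolute probability sequence with $\pi_i(t)\ge\delta>0$ for all $i$ and $t$. Then every trajectory satisfies*
$$
\sum_{t\ge0}\sum_iM_i(t)\le2\,\omega_{n-1}\Big(\ln\frac1\delta+(n-1)\gamma\Big)\sum_{i<j}\pi_i(0)\pi_j(0)|v_i(0)-v_j(0)|.
$$

The proof needs four lemmas. Since $\pi^\top(t)v(t)$ is constant, we may subtract it from all entries and assume that it is zero.

Sort the agents by decreasing $v_i(t)$. Divide $[0,1]$, in that order, into intervals $I_i(t)$ of length $\pi_i(t)$. Let $\Gamma_t$ be the continuous function with $\Gamma_t(0)=0$ and slope $v_i(t)$ on $I_i(t)$. This is the Lorenz curve, used for Markov chains by Lovász and Simonovits [16]. It is concave, vanishes at $1$, and satisfies
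$$
\sum_ja_jv_j(t)\le\Gamma_t\Big(\sum_ja_j\Big)\quad\text{whenever }0\le a_j\le\pi_j(t). \tag{4}
$$

**Lemma 2.** *On each $I_i(t+1)$, the function $h_t=\Gamma_t-\Gamma_{t+1}$ is concave and nonnegative, and its maximum is at least $M_i(t)/2$.*

*Proof of Lemma 2:* Concavity holds because $\Gamma_{t+1}$ is affine on the interval. Let $\mathcal B$ be the set of agents preceding $i$ at time $t+1$. For $A\subset\mathcal V$, put
$$
a_j=\sum_{k\in\mathcal B}\pi_k(t+1)s_{kj}(t)+1_{\{j\in A\}}\pi_i(t+1)s_{ij}(t).
$$
Then $0\le a_j\le\pi_j(t)$, and $p=\sum_ja_j$ lies in $I_i(t+1)$. By (4),
$$
h_t(p)\ge\pi_i(t+1)\sum_{j\in A}s_{ij}(t)\big(v_j(t)-v_i(t+1)\big).
$$
The choices $A=\emptyset$ and $A=\mathcal V$ give $h_t\ge0$ at both endpoints, and hence throughout the interval. For $A=\{j:v_j(t)>v_i(t+1)\}$, the right side equals $M_i(t)/2$. ∎

A *profile* is a nonnegative, non-increasing, integrable function $\rho$ on $(0,1]$. Associate with it
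$$
U(\ell)=\int_0^{\ell/2}\rho(r)\,dr,\qquad V(\ell)=\frac1\ell\int_0^\ell r\rho(r)\,dr .
$$
For $x\in[a,b]$, let $\Lambda_x$ be the tent function on $[a,b]$ which equals one at $x$ and falls linearly to zero at each endpoint other than $x$.

**Lemma 3.** *If $\ell=b-a\in(0,1]$ and $x,c\in[a,b]$, then*
$$
\int_a^b\Lambda_x(u)\rho(|u-c|)\,du\ge V(\ell),\qquad
\int_a^b\Lambda_x(u)\rho(\min\{u-a,b-u\})\,du\le U(\ell).
$$

*Proof of Lemma 3:* Every profile is a positive mixture of indicators of intervals $(0,r]$. For the first inequality, it therefore suffices to treat such an indicator with $r\le\ell$. The set $[a,b]\cap[c-r,c+r]$ has length at least $r$. For $s\in[0,1]$, the set $\{\Lambda_x\le s\}$ has measure $s\ell$. Hence the integral is at least $r^2/(2\ell)=V(\ell)$.

For the second inequality, the function $r\mapsto\Lambda_x(a+r)+\Lambda_x(b-r)$ is concave on $[0,\ell]$ and symmetric about $\ell/2$. It is thus non-decreasing on $[0,\ell/2]$, where its mean is one. Since $\rho$ is non-increasing, Chebyshev's integral inequality gives the claim. ∎

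Let $m=n-1$. Fix profiles $\rho_0,\dots,\rho_{m-1}$ whose associated functions satisfy
$$
U_k(\ell)\le V_{k-1}(\ell),\qquad 1\le k\le m-1,\quad 0<\ell\le1. \tag{5}
$$

A *$k$-grid* $C$ is a list $0=c_0\le c_1\le\dots\le c_{k+1}=1$, and its *cells* are the intervals $[c_j,c_{j+1}]$. For a $(k+1)$-grid $P$, write $C\prec P$ if $p_j\le c_j\le p_{j+1}$ for $0\le j\le k+1$. In that case every cell of $P$ contains a point of $C$.

Let $\mathcal I_k[\phi,C]$ be the continuous function which agrees with $\phi$ on $C$ and has distributional second derivative $-\rho_k(\operatorname{dist}(\cdot,C))$ inside each cell.

**Definition 2.** The only *pair of level $0$* is $(\psi_\star,C)$, where $C$ is the $0$-grid and $\psi_\star=\mathcal I_0[0,C]$. For $1\le k\le m-1$, a *pair of level $k$* has the form $(\mathcal I_k[\phi,C],C)$, where $(\phi,B)$ is a pair of level $k-1$ and $B\prec C$.

**Lemma 4.** *Let $(\psi,C)$ be a pair of level $k$. Then $\psi$ is concave and Lipschitz, it vanishes at $0$ and $1$, and $-\psi''\ge\rho_k(\operatorname{dist}(\cdot,C))$ as measures. If $k\ge1$ and $\phi$ is as in Definition 2, then $\psi\le\phi$. Consequently, $0\le\psi(x)\le U_0(1)\,x(1-x)$.*

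*Proof of Lemma 4:* At $x\in(a,b)$, a concave Lipschitz function $\phi$ on $[a,b]$ exceeds its chord by
$$
\frac{(x-a)(b-x)}{b-a}\int_{(a,b)}\Lambda_x\,d(-\phi'). \tag{6}
$$
Together with Lemma 3, this gives $\psi_\star(x)\le U_0(1)x(1-x)$ and settles level $0$.

For the inductive step, take a cell of $C$ of length $\ell>0$. The functions $\phi$ and $\psi$ have the same chord on it. The cell contains a point $c$ of $B$, so $-\phi''\ge\rho_{k-1}(|\cdot-c|)$ there. By Lemma 3, the integral in (6) is at least $V_{k-1}(\ell)$ for $\phi$ and at most $U_k(\ell)$ for $\psi$. Thus (5) gives $\psi\le\phi$.

At a point $x\in(0,1)$ of $C$, the two functions agree, so
$$
\psi'(x+)\le\phi'(x+)\le\phi'(x-)\le\psi'(x-).
$$
Hence $\psi$ is concave on $[0,1]$. The remaining claims follow from the construction. ∎

The next lemma is the key step. It shows that the curvature of $\psi$ can be moved into the cells of any new grid without lowering $\psi$ at the points of that grid.

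**Lemma 5.** *For every pair $(\psi,C)$ of level $k$ and every $(k+1)$-grid $P$, there is a pair $(\hat\psi,\hat C)$ of level $k$ such that $\hat C\prec P$ and $\hat\psi\ge\psi$ on $P$.*

*Proof of Lemma 5:* For $k=0$, keep the same pair. Let $k\ge1$ and $\psi=\mathcal I_k[\phi,C]$, with $(\phi,B)$ as in Definition 2. Define $\hat c_j$ as the point of $[p_j,p_{j+1}]$ nearest to $c_j$. Then $\hat C$ is a $k$-grid and $\hat C\prec P$.

By induction, there is a pair $(\hat\phi,\hat B)$ of level $k-1$ with $\hat B\prec\hat C$ and $\hat\phi\ge\phi$ on $\hat C$. Put $\hat\psi=\mathcal I_k[\hat\phi,\hat C]$. By Lemma 4,
$$
\hat\psi=\hat\phi\ge\phi\ge\psi\quad\text{on }\hat C.
$$

It remains to treat a point $p_j$ which is not in $\hat C$. Then $\hat c_{j-1}<p_j<\hat c_j$, which forces $c_{j-1}\le\hat c_{j-1}$ and $\hat c_j\le c_j$. So $[\hat c_{j-1},\hat c_j]$ lies within one cell of $C$, and on it $\operatorname{dist}(\cdot,\hat C)\le\operatorname{dist}(\cdot,C)$. Since $\rho_k$ is non-increasing, $\hat\psi-\psi$ is concave on this interval. It is nonnegative at both endpoints, and therefore at $p_j$. ∎

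*Proof of Proposition 1:* Let $P(t)$ be the $m$-grid formed by the endpoints of the intervals $I_i(t)$. Fix $T$ and start from any pair of level $m-1$. Apply Lemma 5 successively with $P(T),P(T-1),\dots,P(0)$. This gives pairs $(\psi^t,C^t)$ with $C^t\prec P(t)$ and, for $t<T$, $\psi^t\ge\psi^{t+1}$ on $P(t)$.

Write $[h,\psi]=\int_0^1h'\psi'$, and let $v_{(1)}(t)\ge\dots\ge v_{(n)}(t)$ be the sorted values. Integration by parts gives
$$
[\Gamma_t,\psi]=\sum_{j=1}^m\big(v_{(j)}(t)-v_{(j+1)}(t)\big)\,\psi(p_j(t)). \tag{7}
$$
Our Lyapunov function is $\mathcal L(t)=[\Gamma_t,\psi^t]\ge0$. By (7), $\mathcal L(t)\ge[\Gamma_t,\psi^{t+1}]$, so
$$
\mathcal L(t)-\mathcal L(t+1)\ge[h_t,\psi^{t+1}]=\int_0^1h_t\,d\big(-(\psi^{t+1})'\big).
$$

On $I_i(t+1)$, Lemma 2 gives $h_t\ge\frac12M_i(t)\Lambda_x$, where $x$ maximizes $h_t$ there. This interval also contains a point of $C^{t+1}$. Lemmas 3 and 4 then yield
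$$
\mathcal L(t)-\mathcal L(t+1)\ge\frac12\sum_iV_{m-1}(\pi_i(t+1))\,M_i(t).
$$
Sum over $t<T$, bound $\mathcal L(0)$ using (7) and $\psi^0(x)\le U_0(1)x(1-x)$, and let $T\to\infty$. The result is
$$
\sum_{t,i}V_{m-1}(\pi_i(t+1))\,M_i(t)\le2U_0(1)\sum_{i<j}\pi_i(0)\pi_j(0)|v_i(0)-v_j(0)|. \tag{8}
$$

It remains to choose the profiles. Let $\rho_{m-1}(r)=2/\delta$ for $r<\delta$, and $\rho_{m-1}(r)=1/r$ otherwise. Then $V_{m-1}(\ell)=1$ for $\ell\ge\delta$. For $1\le j\le m-1$, let
$$
\rho_{m-1-j}(r)=\frac1r\,\omega_j\Big(\ln\frac r\delta+1+j\gamma\Big).
$$
These functions are bounded. They are non-increasing because $\omega_j'=\omega_{j-1}\le\omega_j$.

Put $\lambda=\ln(\ell/\delta)$. We claim that
$$
\begin{aligned}
U_{m-1-j}(\ell)&\le\omega_{j+1}(\lambda+(j+1)\gamma),&&0\le j\le m-1,\\
V_{m-1-j}(\ell)&\ge\omega_j(\lambda+j\gamma),&&1\le j\le m-1.
\end{aligned}
$$
For $j\ge1$, the first line is an equality by direct integration. For $j=0$, put $u=\lambda-\ln2$. The left side equals $2e^u$ if $u\le0$ and $2+u$ otherwise, which is at most $\omega_1(u+1)$. The second line is Jensen's inequality, since $\omega_j$ is convex and the mean of $\ln r$ on $(0,\ell)$ is $\ln\ell-1$.

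Hence (5) holds and $U_0(1)\le\omega_m(\ln(1/\delta)+m\gamma)$. Substituting in (8) finishes the proof. ∎

**Remark 1.** Let $0<\sigma\le1$ and $b=(1+\sigma)/(\sigma2^\sigma)$. The profiles $\rho_k(r)=(1+\sigma)b^{m-1-k}r^{\sigma-1}$ satisfy (5) with equality. For any positive absolute probability sequence, (8) then gives
$$
\sum_{t,i}\pi_i(t+1)^\sigma M_i(t)\le2b^{n-1}\sum_{i<j}\pi_i(0)\pi_j(0)|v_i(0)-v_j(0)|.
$$
This is a weighted counterpart, for arbitrary directed graphs, of Chazelle's bound on the $s$-energy of averaging systems [17].

### B. The Absolute Probability Sequence

Let $E(\tau,k)=\sum_{t\ge\tau}\sum_iM_i(t)$ be the total motion of the trajectory for which $v(\tau)$ is the $k$th unit vector $e_k$.

**Proposition 2.** *Every network satisfies $\kappa=\sup_{\tau,k}E(\tau,k)/\pi_k(\tau)$, and (3) holds whenever $\varepsilon(1+\kappa)<1$.*

*Proof of Proposition 2:* Call the supremum $\kappa_0$. It is finite by Proposition 1. Along the unperturbed trajectory from $v(\tau)=e_k$,
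$$
\tilde\pi^\top(t)v(t)-\tilde\pi^\top(t+1)v(t+1)=\tilde\pi^\top(t+1)\big(\tilde S(t)v(t)-v(t+1)\big).
$$
By Lemma 1, $v(t)\to\pi_k(\tau)\mathbf 1$. Summing over $t\ge\tau$ and using (1) gives
$$
\tilde\pi_k(\tau)-\pi_k(\tau)=\sum_{t\ge\tau}\sum_{i,j}\frac{\tilde\pi_i(t+1)\,s_{ij}(t)\,\varepsilon_{ij}(t)\big(v_j(t)-v_i(t+1)\big)}{1+\sum_l\varepsilon_{il}(t)s_{il}(t)}. \tag{9}
$$
Thus $R(\varepsilon)\le\frac{\varepsilon}{1-\varepsilon}(1+R(\varepsilon))\kappa_0$. Since $\inf_{i,t}\pi_i(t)>0$, $R(\varepsilon)$ is finite. Rearranging gives (3) with $\kappa_0$ in place of $\kappa$. In particular, $R(\varepsilon)\to0$ and $\kappa\le\kappa_0$.

Conversely, take $\varepsilon_{ij}(t)=\varepsilon\,\mathrm{sign}(v_j(t)-v_i(t+1))$ for $t\ge\tau$. Every term of (9) is then nonnegative, and
$$
q_k(\tau)-1\ge\frac{\varepsilon(1-R(\varepsilon))}{1+\varepsilon}\cdot\frac{E(\tau,k)}{\pi_k(\tau)}. \tag{10}
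$$
Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ gives $\kappa\ge\kappa_0$. ∎

*Proof of Theorem 2:* 1) Propositions 1 and 2, with $\delta=\eta/n$, give (3) and
$$
\kappa\le2\omega_m(\ln(n/\eta)+m\gamma).
$$
By the binomial theorem, $\omega_m(\lambda)\le(\lambda+m)^m/m!$ for $\lambda\ge0$. Since $\ln n\le m\ln2$, we have $\ln n+m\gamma+m\le2m$. Hence $\kappa\le\overline K$.

2) Let $N=\lfloor n/\eta\rfloor$, and call an amount $1/N$ of $\pi$ a *unit*. Every agent will keep at least one unit, so that $y_i(t)\ge\eta$. We use two kinds of steps, during which all other agents keep what they have.

- In a *transfer*, an agent holding at least two units sends one unit to another agent.
- In an *equalization* of a set $A$, the block of $W(t)$ on $A$ is $u\mathbf 1^\top$ for a positive stochastic vector $u$. All members obtain the weighted mean of their values. By choosing $u$, the units of $A$ can be split into any positive integer shares.

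Suppose that the $k$ members of $A$ hold $p\ge k$ units in total and share a common value. Suppose also that an agent $a\notin A$ holds at least two units and has a value at distance $D$ from theirs. The following procedure $\mathrm{Feed}(a,A)$ moves one unit from $a$ to $A$ and leaves $A$ with a common value.

For $k=1$, it is a single transfer, which we call *counted*. For $k\ge2$, pick $b\in A$, put $A'=A\setminus\{b\}$, and proceed as follows.

1. Equalize $A$, leaving one unit at each member of $A'$ and $p-k+1$ units at $b$.
2. Transfer one unit from $a$ to a member of $A'$, and equalize $A'$.
3. Run $\mathrm{Feed}(b,A')$ a total of $p-k$ times.
4. Equalize $A$.

For $k=1$, the motion is $2Dp/(N(p+1))$. In step 3, the set $A'$ begins the successive calls with $r=k,\dots,p-1$ units, and its value is then at distance $D/r$ from that of $b$. The counted transfers in $\mathrm{Feed}(a,A)$ therefore have total motion $2D\nu_k(p)/N$, where
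$$
\nu_1(p)=\frac p{p+1},\qquad \nu_k(p)=\sum_{r=k}^{p-1}\frac{\nu_{k-1}(r)}r .
$$

We claim that
$$
\nu_k(p)\ge\frac1{(k-1)!}\ln^{k-1}\frac{p+1}{k+1},\qquad p\ge k\ge2. \tag{11}
$$
For $k=2$, this is $\sum_{r=3}^p1/r\ge\ln((p+1)/3)$. For $k\ge3$, induction gives
$$
\nu_k(p)\ge\sum_{r=k}^{p-1}\frac{\ln^{k-2}((r+1)/k)}{(k-2)!\,r}\ge\int_k^p\frac{\ln^{k-2}(u/k)}{(k-2)!\,u}\,du=\frac{\ln^{k-1}(p/k)}{(k-1)!},
$$
and $p/k\ge(p+1)/(k+1)$.

We now assemble the network. A *reset* is an equalization of $\mathcal V$ which leaves one unit at each member of $A=\{2,\dots,n\}$. Perform a reset at time $0$. Then repeat the following period forever: equalize $A$, run $\mathrm{Feed}(1,A)$ until agent $1$ has one unit, and reset. Only finitely many matrices occur, and a reset uses the complete graph, so Assumption 1 holds.

Take $v(1)=e_n$. During the first period, $A$ begins the successive calls with $r=n-1,\dots,N-2$ units and value $1/r$, while agent $1$ has value zero. Since $\pi_n(1)=1/N$, Proposition 2 and (11) give
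$$
\kappa\ge2\sum_{r=n-1}^{N-2}\frac{\nu_{n-1}(r)}r\ge2\nu_n(N-1)\ge\frac2{(n-1)!}\ln^{n-1}\frac N{n+1}.
$$
Finally, $N/(n+1)\ge1/(2\eta)$ because $n\ge1+2\eta$. ∎

*Proof of Theorem 1:* By Theorem 2, the supremum lies between $\underline K$ and $\overline K$. Both have the stated asymptotics. ∎

*Proof of Theorem 3:* The upper bound follows from Theorem 2 with $\eta=n^{-nL}$, because $n^{n-1}/(n-1)!\le e^n$.

For the lower bound, let $H=\lfloor L/(4n)\rfloor$ and $N=\lfloor2^{H/(2n)}\rfloor$. Implied constants depend only on $n$. We imitate the initial reset and the first period of the preceding construction on agents $1,\dots,n-1$, using agent $n$ as a relay.

In a *pour* $(a,b,\theta)$, agent $a$ sends a fraction $\theta\in[0,1]$ of its holdings to $b$. A transfer is a pour. An equalization is a product of at most $2n$ pours, which collect everything at one member and then redistribute it. The schedule to be imitated thus consists of $O(N^{n-2})$ pours. After each one, insert a trivial pour, with $\theta=0$, from every $a<n$. After the schedule ends, cycle through these trivial pours forever.

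Each actual round will have one arc besides the self-arcs, so the sender passes on half of its holdings. Begin with $H$ rounds on the arc $(n,1)$, which leave at most $2^{-H}$ at the relay. Then replace each pour $(a,b,\theta)$ by $2H$ rounds:

- The first $H$ rounds use the arc $(a,n)$.
- The $j$th of the next $H$ rounds uses $(n,b)$ if the $j$th binary digit of $\theta$ is one, and $(n,a)$ otherwise. Here $1=0.11\ldots$ in binary.

Any $4nH\le L$ consecutive rounds contain all arcs to and from the relay, so Assumption 1 holds.

The product of these $2H$ matrices differs from the ideal pour by at most $4\cdot2^{-H}$, in the $1$-norm, in each of its first $n-1$ columns. Let $\tau$ be the time at which the imitated initial reset ends, and take $v(\tau)=e_{n-1}$. Both $\pi(t)$ and $(\pi_i(t)v_i(t))_i$ evolve by the matrices $W(t)$, which do not increase $1$-norms. Their ideal counterparts vanish at the relay. Between pours, both vectors therefore stay within $O(N^{n-2}2^{-H})=O(N^{-n-2})$ of their ideal values.

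Consider a counted transfer from $a$ to $b$, imitated between times $t$ and $t'$. The motion in these rounds is the expected total variation of $v_{X(s)}(s)$, where $X$ is the Markov chain with marginals $\pi(s)$ and transition matrices $W(s)$. By the triangle inequality, it is at least
$$
[\Phi_W(t',t)]_{ba}\,\pi_a(t)\,|v_a(t)-v_b(t')|.
$$
The ideal value of this expression is half the motion of the transfer. The ideal weights of $a$ and $b$ are at least $1/N$, and all values lie in $[0,1]$. So the actual value differs from the ideal one by $O(N^{-n-1})$.

Summing over the counted transfers gives
$$
E(\tau,n-1)\ge\frac{\nu_{n-1}(N-1)}N-O(N^{-3}).
$$
For large $L$, we have $\pi_{n-1}(\tau)\le2/N$, and $\ln N$ is of order $L$. Proposition 2 and (11) complete the proof. ∎

### C. Subgradient-Push

Following [3], but with the perturbed sequence, let $\langle z(t)\rangle=\sum_i\tilde\pi_i(t)z_i(t)$. From (2),
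$$
\langle z(t+1)\rangle=\langle z(t)\rangle-\frac\alpha n\sum_iq_i(t)g_i(t). \tag{12}
$$
Unrolling (2) and (12), and using Lemma 1 with $\|g_i(t)/y_i(t)\|\le G/\eta$, gives
$$
\zeta(t):=\max_i\|z_i(t)-\langle z(t)\rangle\|=O\big(\tilde\mu^t\zeta(0)+\alpha\big). \tag{13}
$$

*Proof of Theorem 4:* 1) Write $R=R(\varepsilon)$. Since $\overline K\ge1$ and $\varepsilon\overline K\le1/6$, (3) gives $R<1$ and
$$
\frac{2R}{1-R}\le\frac{2\varepsilon\overline K}{1-\varepsilon(1+2\overline K)}\le4\varepsilon\overline K .
$$
The subgradient inequality and the Lipschitz property give
$$
g_i^\top(t)(\langle z(t)\rangle-z^*)\ge f_i(z_k(t))-f_i(z^*)-3G\zeta(t).
$$
Each $f_i-\inf f_i$ is nonnegative and $|q_i(t)-1|\le R$, so for every $z$,
$$
\frac1n\sum_iq_i(t)\big(f_i(z)-f_i(z^*)\big)\ge(1-R)\big(f(z)-f(z^*)\big)-2R\Delta .
$$
Combining these with (12) and $0<q_i(t)<2$, we obtain
$$
\begin{aligned}
\|\langle z(t+1)\rangle-z^*\|^2\le{}&\|\langle z(t)\rangle-z^*\|^2-2\alpha(1-R)\big(f(z_k(t))-f(z^*)\big)\\
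&+4\alpha R\Delta+12\alpha G\zeta(t)+4\alpha^2G^2.
\end{aligned}
$$
Sum over $t<T$ and divide by $2\alpha(1-R)T$. The claim follows from (13) and the convexity of $f$.

2) Take the network from the proof of Theorem 2. Start each period with so many idle steps, $W(t)=I$, that the other steps make up at most a fraction $\underline K/(32\overline K)$ of it. Use no errors at resets. Elsewhere in the first period, use the errors that led to (10) for $v(1)=e_n$, and repeat them in every period.

At a reset, $\tilde S(t)=\mathbf 1\pi^\top(t)$, so $\tilde\pi(t)=\pi(t)$. Hence $q(t)$ is periodic for $t\ge1$, and it is constant over the idle steps. In (9), all terms from the end-of-period reset onward vanish. The earlier terms are nonnegative and include the counted transfers. For small $\varepsilon$, it follows that $q_n(t)\ge1+\frac78\varepsilon\underline K$ during idle steps.

Since $\sum_i\pi_i(t)q_i(t)=1$, some agent $l$ has $q_l(t)\le1$ during those steps. At all times, $|q_i(t)-1|\le2\varepsilon\overline K$ by (3). The averages $\bar q_i$ over a period thus satisfy
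$$
\bar q_n-\bar q_l\ge\Big(\frac{31}{32}\cdot\frac78-\frac18\Big)\varepsilon\underline K .
$$
In particular, $\bar q_n/\bar q_l-1\ge\varepsilon\underline K/2$ for small $\varepsilon$.

Let $d=1$, $f_l(z)=|z|/\bar q_l$, $f_n(z)=|z-1|/\bar q_n$, and $f_i=0$ otherwise. Then $z^*=0$ and $\Delta=f(0)=1/(n\bar q_n)$. Start all agents at $1/2$.

While all states lie in $(0,1)$, the increments in (12) sum to zero over each period. By (13) and induction on $t$, for large $T$ all states remain within $O(\alpha)$ of $1/2$. Therefore $\hat z_k\to1/2$, and
$$
f(1/2)-f(0)=\frac\Delta2\Big(\frac{\bar q_n}{\bar q_l}-1\Big)\ge\frac14\varepsilon\underline K\Delta .
$$
This proves part 2). ∎

## IV. Conclusion

The worst-case condition number of the absolute probability sequence of push-sum is asymptotic to $2\ln^{n-1}(1/\eta)/(n-1)!$. The $O(n)$ bound for a fixed matrix therefore fails on time-varying networks, but the loss is only polylogarithmic in $1/\eta$. Up to an absolute constant, the same quantity gives the worst-case bias of subgradient-push under small errors in its coefficients.

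For equal-split weights, Theorem 3 places the degree of growth in $L$ between $n-2$ and $n-1$, and the exact degree is left open. Another question is whether independent random errors are amplified much less than the adversarial errors considered here.
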